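Claude

*Autonomous unpublished manuscript*

UDC 519.85

# ORACLE COMPLEXITY OF MINIMIZING THE SAVAGE FUNCTION WITH CONSTRAINTS ON THE STATES OF NATURE

Savage's criterion is studied for losses that are convex in the decision and affine in the state of nature. The decisions and the states form convex bodies given by separation oracles, and the states have dimension $d\ge3$. For $2\le\alpha\le d$, every randomized method that guarantees at most $\alpha$ times the minimax regret, up to a small additive error, needs at least $\frac1{24}\left(\frac{2\alpha-2}{2\alpha-3}\right)^{d/2}$ oracle calls in the worst case. A deterministic method attains the ratio $\alpha+\frac12$ with this number of calls times a polynomial factor. For testing a given decision against a known bound on the minimax regret, the number of calls is determined up to a polynomial factor. Only oracle calls are counted, not arithmetic operations.

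**Keywords:** *uncertainty, Savage function, minimax regret, oracle complexity, cutting planes.*

Savage's criterion [1] compares the loss of a decision with the least loss attainable when the state of nature is known. For $m$ states and a convex set of decisions, Godonoaga, Blanutsa and Chumakov [2] minimize the largest regret by running an internal process for each state, together with one external process. If nature is also described by constraints, there is a continuum of states, and the internal problem can be solved for only some of them. This paper asks how good a decision can then be obtained with a given number of oracle calls, and which states should be examined.

For interval data, the solution for the midpoint state has at most twice the minimax regret [3, 4]. For a general convex set of states, the guarantee of a central state depends on the asymmetry of the set [5] and can be as weak as $d+1$. Hardness results for interval linear programs are given in [6, 7].

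The closest oracle result concerns containment of one convex body in another. Eisenbrand, Rothvoss, Russo and Skorupinski [8], using [9, 10], show that its best approximation factor with polynomially many calls has order $d/\ln d$. That result is about computing a value. The midpoint rule shows that a good decision can be easy to find even when its regret is hard to compute.

For finding a decision, it is proved below that the best ratio for a budget of $N$ calls, $2\le N\le 2^{d/2}$, is $d/(4\ln N)+O(1)$, where the upper bound allows a polynomial factor in the budget. The upper and lower bounds on the ratio differ by exactly $1/2$.

Let $U\subset\mathbb R^n$ and $Q\subset\mathbb R^d$, $d\ge3$, be compact convex sets. The loss $r(u,q)$ is continuous on $U\times Q$, affine in $q$ and convex in $u$, with a subgradient in $u$ at every point. Put

$$r^*(q)=\min_{u\in U}r(u,q),\qquad \bar r(u,q)=r(u,q)-r^*(q),$$

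$$R_s(u)=\max_{q\in Q}\bar r(u,q),\qquad R_s^*=\min_{u\in U}R_s(u).\tag{1}$$

Computing $r^*(q)$ is called the *internal problem* for the state $q$.

**Remark.** The regret $\bar r(u,q)$ is convex in $q$. If $Q$ is the simplex of probability distributions on $m=d+1$ states, the maximum in (1) is therefore attained at a vertex, and $R_s$ is the function studied in [2]. Convex constraints on these probabilities lead to problem (1).

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. It is assumed that, for a known $M\ge2$,

$$B\subseteq Q\subseteq d^2B,\qquad |r|\le M,\qquad \|u\|\le M\ \text{ on } U,\qquad U\text{ contains a ball of radius }1/M.\tag{2}$$

The first condition is a normalization. Given inner and outer radii for $Q$, suitable affine coordinates can be found with polynomially many separation calls [11, Section 4.6].

A *call* is one of the following requests.

1. For a given point and one of the sets $U$, $Q$, confirm that the point belongs to the set or return a separating hyperplane.
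2. For $(u,q)\in U\times Q$, return $r(u,q)$ and a subgradient with respect to $u$.

In this model Wald's function $\max_q r(u,q)$ can be minimized to high accuracy with polynomially many calls [11]. For the Savage function, the governing quantity is

$$T(\alpha)=\left(\frac{2\alpha-3}{2\alpha-4}\right)^{d/2},\qquad \alpha>2.$$

For large $\alpha$, $\ln T(\alpha)$ is asymptotic to $d/(4\alpha)$. Below, "poly" denotes a polynomial with absolute coefficients and degree.

**Theorem 1.** Let $\alpha>2$ and $0<\varepsilon\le1$. There is a deterministic method which, for every problem (1), (2), finds $u\in U$ with

$$R_s(u)\le\alpha R_s^*+\varepsilon\tag{3}$$

in at most $\mathrm{poly}\big(n,d,\frac1{\alpha-2},\ln\frac{\alpha M}{\varepsilon}\big)\,T(\alpha)$ calls.

**Demonstration.**

For a trial decision, the method keeps a list of hypotheses that would explain a large regret. Each hypothesis specifies a bad state and the loss function of the unknown optimal decision. Lemma 1 provides a state at which every answer either reveals a large regret or refutes many hypotheses. Lemma 2 turns this into a test, and Lemma 3 supplies the internal and external processes.

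Let $Z$ be a finite nonempty subset of a Euclidean space, and let $\mathbf E$ denote the uniform average over $z\in Z$. A *$p$-mean* of $Z$ is a point $\mathbf E[\omega(z)z]$, where $0\le\omega\le1/p$ and $\mathbf E\omega=1$.

**Lemma 1.** Let $\Psi(z)=\langle z,Jz\rangle$, where the symmetric matrix $J$ has at most $d$ positive eigenvalues. Let $P$ be the sum of $\Psi$ and an affine function. Let $k>0$, $\gamma<\beta$ and

$$p=\frac{e^{-k}}{23(k+2)}.\tag{4}$$

Suppose that $P\ge\beta$ on $Z$ and that $P\le\gamma$ at every $p$-mean of $Z$. Then there are $p$-means $z_1,z_2$ with

$$\Psi(z_1-z_2)\ge4(\beta-\gamma)\left(e^{2k/d}-1\right).$$

**Remark.** Cutting through deep points of a set of candidates is the idea of centerpoint methods [12]. Reweighting a measure to reduce its covariance at a controlled cost appears in [13, 14]. The function $I$ used below comes from proofs of the Gaussian isoperimetric inequality [15, 16]. No theorem from these works is needed here.

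**Proof of Lemma 1.**

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is continuous on $[0,1]$ and satisfies

$$I''=-1/I\ \text{ on }(0,1),\qquad I(x)=I(1-x),\qquad 0\le I<\tfrac12,\qquad I'(0+)=\infty.$$

Put $\sigma=\beta-\gamma$, $t=\sqrt{2k+3}$ and $p_0=1-\Phi(t)$. The standard bounds $t\varphi(t)/(t^2+1)\le p_0\le\varphi(t)/t$ give

$$I(p_0)/p_0\ge t,\qquad p_0/t\ge p.\tag{5}$$

Let $\mathcal G$ be the compact set of functions $g:Z\to[0,1]$ with $\mathbf Eg=p_0$. Define

$$\mu(g)=\mathbf E[gz]/p_0,\qquad b(g)=\mathbf E[I(g)]/p_0.$$

Each $\mu(g)$ is a $p$-mean. When $b(g)>0$, define also

$$\tilde\mu(g)=\frac{\mathbf E[I(g)z]}{\mathbf E[I(g)]},\qquad \Sigma(g)=\frac1{p_0}\mathbf E\big[I(g)(z-\tilde\mu)(z-\tilde\mu)^{\mathsf T}\big].$$

Averaging the inequality $P\ge\beta$ with weights $I(g)$ gives

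$$\operatorname{tr}(J\Sigma(g))\ge b(g)\big(\beta-P(\tilde\mu(g))\big).\tag{6}$$

For a vector $\xi$, consider the variation $g_s=g+sI(g)\langle\xi,z-\tilde\mu\rangle$. It preserves the average of $g$ and leaves the values $0$ and $1$ unchanged, so $g_s\in\mathcal G$ for small $|s|$. Since $I''=-1/I$,

$$\mu(g_s)=\mu(g)+s\Sigma(g)\xi,\qquad \frac{d^2}{ds^2}b(g_s)\Big|_{s=0}=-\langle\xi,\Sigma(g)\xi\rangle.\tag{7}$$

The following implication holds for any positive semidefinite $\Sigma$ and any $c\ge0$:

$$\Psi(\Sigma\xi)\le c\langle\xi,\Sigma\xi\rangle\ \text{ for all }\xi\quad\Longrightarrow\quad\operatorname{tr}(J\Sigma)\le cd.\tag{8}$$

Indeed, the premise bounds every eigenvalue of $\Sigma^{1/2}J\Sigma^{1/2}$ by $c$, and at most $d$ of these eigenvalues are positive.

The rest of the proof has three stages.

*Stage 1.* Suppose that $b=b(g)\ge1$, and put $\tilde g=I(g)/b$. Then $\tilde g\in\mathcal G$ and $\mu(\tilde g)=\tilde\mu(g)$. We show that

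$$b(\tilde g)\ge b(g).\tag{9}$$

The strictly concave map $h(x)=I(x)/b$ has a unique positive fixed point $x_0$, and $x_0<1/2$. The function $W(x)=I(x)-I'(x_0)x$ is concave and has its maximum at $x_0$.

If $x\le x_0$, then $x\le h(x)\le x_0$. If $x_0\le x\le1-x_0$, then $x_0\le h(x)\le x$. In both cases $W(h(x))\ge W(x)$. If $x>1-x_0$, the symmetry of $I$ and the inequality $I'(x_0)>0$ give

$$W(h(x))=W(h(1-x))\ge W(1-x)\ge W(x).$$

Thus $\mathbf EW(\tilde g)\ge\mathbf EW(g)$. Since $\mathbf E\tilde g=\mathbf Eg$, this is (9).

*Stage 2.* We show that every $g\in\mathcal G$ satisfies

$$\beta-P(\mu(g))\ge\sigma e^{(b(g)^2-1)/d}.\tag{10}$$

Fix $d'>d$, and let $g$ maximize the continuous function

$$F_1(g)=b(g)^2-d'\ln\big(\beta-P(\mu(g))\big)$$

on $\mathcal G$. Write $b=b(g)$, $\Delta=\beta-P(\mu(g))\ge\sigma$, and suppose that $b\ge1$. Put $\Sigma=\Sigma(g)$.

From $F_1(\tilde g)\le F_1(g)$ and (9) we get $\beta-P(\tilde\mu(g))\ge\Delta$. Hence $\operatorname{tr}(J\Sigma)\ge b\Delta$ by (6). On the other hand, (7) gives, after dropping two nonnegative squares,

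$$0\ge\frac{d^2}{ds^2}F_1(g_s)\Big|_{s=0}\ge-2b\langle\xi,\Sigma\xi\rangle+\frac{2d'}{\Delta}\Psi(\Sigma\xi).$$

By (8), $\operatorname{tr}(J\Sigma)\le b\Delta d/d'<b\Delta$, a contradiction.

So $b<1$ at the maximizer, and $F_1\le1-d'\ln\sigma$ on all of $\mathcal G$. Letting $d'\to d$ proves (10).

Put $\chi(x)=xe^{(x^2-1)/d}$. This function is convex and increasing on $[0,\infty)$, and $\chi(0)=0$. We now have

$$\operatorname{tr}(J\Sigma(g))\ge\sigma\chi(b(g))\qquad\text{whenever }b(g)\ge1/t.\tag{11}$$

For $b(g)\ge1$, apply (10) to $\tilde g$ and use (9) and (6). For $1/t\le b(g)<1$, the point $\tilde\mu(g)$ is a $p$-mean by (5), so (6) gives the lower bound $\sigma b(g)\ge\sigma\chi(b(g))$.

*Stage 3.* Fix $0<\sigma'<\sigma$ and put

$$G(x)=4\sigma'\exp\frac{(x-1/t)_+^2-1}{d}.$$

Let $(g_1,g_2)$ maximize, on $\mathcal G\times\mathcal G$, the function

$$F_2(g_1,g_2)=\Psi\big(\mu(g_1)-\mu(g_2)\big)+G\Big(\frac{b(g_1)+b(g_2)}2\Big).$$

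Write $x=(b(g_1)+b(g_2))/2$, and suppose that $x>1/t$. Call $g_i$ *active* if $b(g_i)\ge1/t$. At least one of the two is active. Let $\Sigma$ be the sum of $\Sigma(g_i)$ over the active functions.

Vary only the active functions, using $\xi$ for $g_1$ and $-\xi$ for $g_2$. By (7), the difference of the means changes by $s\Sigma\xi$, and the second derivative of $x$ is $-\frac12\langle\xi,\Sigma\xi\rangle$. The function $G$ is convex, and $G'(x)=8\sigma'\chi(x-1/t)/d$. The second-order condition at the maximum therefore gives

$$\Psi(\Sigma\xi)\le\frac{2\sigma'\chi(x-1/t)}{d}\langle\xi,\Sigma\xi\rangle.$$

By (8), $\operatorname{tr}(J\Sigma)\le2\sigma'\chi(x-1/t)$.

Now put $b_i=b(g_i)$ if $g_i$ is active, and $b_i=0$ otherwise. Then $(b_1+b_2)/2\ge x-1/t$. By (11) and the properties of $\chi$,

$$\operatorname{tr}(J\Sigma)\ge\sigma\big(\chi(b_1)+\chi(b_2)\big)\ge2\sigma\chi(x-1/t).$$

This contradicts $\sigma'<\sigma$. Hence $x\le1/t$.

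Compare the maximizer with the pair of constant functions $p_0$. By (5),

$$\Psi\big(\mu(g_1)-\mu(g_2)\big)\ge G(t)-G(0)=4\sigma'\Big(e^{((t-1/t)^2-1)/d}-e^{-1/d}\Big).$$

The last bracket is strictly larger than $e^{2k/d}-1$, because $(t-1/t)^2-1>2k$. It remains to take $\sigma'$ sufficiently close to $\sigma$.

Lemma 1 is proved.

From now on, put

$$\eta=\frac{\alpha-2}{8\alpha d}.$$

**Lemma 2.** Let $B\subseteq Q\subseteq d^2B$, and let $y:Q\to[0,\infty)$ be any function. There is a deterministic procedure that uses at most $\mathrm{poly}\big(d,\frac1{\alpha-2}\big)\,T(\alpha)$ separation calls for $Q$ and evaluations of $y$, and has the following property. If all the evaluated values are at most $1$, and some affine function $f^*$ satisfies

$$y-1\le f^*\le y\quad\text{on }Q,\tag{12}$$

then $y\le\alpha(1-\eta)$ on all of $Q$. The procedure is not given $f^*$.

**Proof of Lemma 2.**

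Put

$$\gamma=1+6\eta,\qquad\beta=\alpha-1-(\alpha+2)\eta,\qquad K=4d^3,\qquad\delta=\eta/K.$$

Then $\gamma\le1+1/d$ and

$$\beta-\gamma=\alpha-2-(\alpha+8)\eta\ge(\alpha-2)(1-1/d).$$

Define $k$ by $e^{2k/d}=1+\frac{\gamma}{2(\beta-\gamma)}$, and define $p$ by (4). It follows that

$$4(\beta-\gamma)(e^{2k/d}-1)=2\gamma,\qquad e^k\le\Big(\frac{d+1}{d-1}\Big)^{d/2}T(\alpha)\le3T(\alpha).\tag{13}$$

Let $\mathcal F_0$ be the set of functions $f(q)=c+\langle w,q\rangle$ with $|c|\le1$ and $\|w\|_\infty\le2$. Each of them satisfies $|f|\le K$ on $d^2B$ and $\|w\|(d^2+1)\le K$.

Choose a finite set $\mathcal F\subset\mathcal F_0$ that approximates every member of $\mathcal F_0$ within $\eta$, uniformly on $d^2B$. Choose a finite $\delta$-net $X\subset d^2B$ of the ball $d^2B$. Standard nets give $\ln(|X||\mathcal F|)=O(d\ln(d/\eta))$.

The procedure stops as soon as it sees a value of $y$ above $1$. It first evaluates $y$ at $0$ and at the coordinate unit vectors. It then forms the list

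$$Z=\{(q,f)\in X\times\mathcal F:\ f(q)\ge\beta\}$$

and repeats the following round while $Z$ is nonempty.

Identify a pair $(q,f)$ with $z=(q,w,c)$. The polynomial $P(z)=f(q)$ has quadratic part $\Psi(z)=\langle w,q\rangle$, with exactly $d$ positive eigenvalues. There exist a $p$-mean $(q_1,f_1)$ of the current list and a function $f_2$, which is either zero or the second component of a $p$-mean, such that

$$f_1(q_1)-f_2(q_1)\ge\gamma.\tag{14}$$

To see this, note that if some $p$-mean has $f_1(q_1)>\gamma$, we can take $f_2=0$. Otherwise Lemma 1 and (13) give two $p$-means with

$$(f_1-f_2)(q_1)+(f_2-f_1)(q_2)=\langle w_1-w_2,q_1-q_2\rangle\ge2\gamma,$$

and (14) holds after exchanging them if necessary. This selection uses no calls.

Submit the point $x=(1-\delta)q_1$ to the separation oracle of $Q$.

*Case A: $x\notin Q$.* The oracle gives a unit vector $v$ with $\langle v,q-x\rangle\le0$ on $Q$. Delete all pairs with $\langle v,q-x\rangle>0$.

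Since $v\in B\subseteq Q$, we have $\langle v,x\rangle\ge1$, and hence $\langle v,q_1-x\rangle\ge\delta$. Also $\langle v,q-x\rangle\le d^2$ on the list. So the deleted pairs carry at least $\delta/d^2$ of the weight in the mean $(q_1,f_1)$.

*Case B: $x\in Q$.* Evaluate $y(x)$. If $y(x)\le1$, delete all pairs for which $f(x)$ lies outside the interval

$$Y=[y(x)-1-\eta,\ y(x)+\eta].$$

This interval contains $0$ and has length $1+2\eta$. By (14), $f_1(x)-f_2(x)\ge\gamma-2\eta=1+4\eta$. Hence one of the numbers $f_i(x)$ is at distance at least $\eta$ from $Y$. That $f_i$ is not zero, so it is a component of a $p$-mean.

The function $f\mapsto\operatorname{dist}(f(x),Y)$ is convex and is at most $K$ on the list. So the deleted pairs carry at least $\eta/K=\delta$ of the weight in that mean.

The weights $\omega$ of a $p$-mean are at most $1/p$. Each completed round therefore deletes at least the fraction $p\delta/d^2$ of the list. The number of rounds is at most

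$$1+\frac{d^2}{p\delta}\ln(|X||\mathcal F|),$$

which is within the stated bound by (4) and (13).

Suppose finally that no value above $1$ was seen and that (12) holds. Then $|f^*|\le1$ at $0$ and at the coordinate unit vectors, so $f^*\in\mathcal F_0$. Let $\hat f\in\mathcal F$ approximate $f^*$ within $\eta$. Let $q^*$ maximize $f^*$ on $Q$, and let $\hat q\in X$ be within $\delta$ of $(1-\delta)q^*$. Then

$$\hat q\in(1-\delta)Q+\delta B\subseteq Q,\qquad \hat f(\hat q)\ge f^*(q^*)-2\eta.$$

Case A cannot delete $(\hat q,\hat f)$, because $\hat q\in Q$. Case B cannot delete it, because of (12). The list ends empty, so this pair was never in it, and $\hat f(\hat q)<\beta$. Therefore

$$y\le f^*(q^*)+1<\beta+2\eta+1=\alpha(1-\eta)\quad\text{on }Q.$$

Lemma 2 is proved.

The next lemma is the usual analysis of the ellipsoid method. It uses the fact that a central cut in $\mathbb R^n$ multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}$ [11].

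**Lemma 3.** Let $U$ satisfy (2), and let $F$ be continuous and convex on $U$, with $\max F-\min F\le2M$. Let $0<\varepsilon'\le1$. Start the ellipsoid method from the ball of radius $M$ about the origin. At a center outside $U$, cut with a separating hyperplane. At a center $u^j\in U$, cut with a subgradient of some convex function $F_j\le F$, stopping if this subgradient is zero. Then, within $O(n^2\ln(M/\varepsilon'))$ steps, some center $u^j\in U$ satisfies $F_j(u^j)\le\min F+\varepsilon'$.

**Proof of Lemma 3.**

A zero subgradient gives $F_j(u^j)=\min F_j\le\min F$. Otherwise, let $u^*$ minimize $F$ and put $\tau=\varepsilon'/(2M)$. The set $(1-\tau)u^*+\tau U$ contains a ball of radius $\tau/M$. By the volume estimate, one of its points $v$ is cut off within the stated number of steps. Since $v\in U$, this happens at a center $u^j\in U$. Then $F_j(u^j)\le F_j(v)\le F(v)\le\min F+\varepsilon'$.

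Lemma 3 is proved.

**Proof of Theorem 1.**

Put $\varepsilon'=\varepsilon/(2\alpha)$. The internal process for a state $q$ applies Lemma 3 with $F_j=F=r(\cdot,q)$ and subtracts $\varepsilon'$ from the best value found. Its result $\tilde r(q)$ lies in $[r^*(q)-\varepsilon',r^*(q)]$. Thus $\hat r(u,q)=r(u,q)-\tilde r(q)$ satisfies

$$\bar r\le\hat r\le\bar r+\varepsilon'.\tag{15}$$

Consider the levels $\rho_i=\varepsilon'(1+\eta)^i$, $i=0,1,\dots$, up to the first one that is at least $2M+\varepsilon'$. For a trial decision $u\in U$, run Lemma 2 with $y=\hat r(u,\cdot)/\rho_i$ at every level. Let $\nu(u)$ be the largest value of $\hat r(u,\cdot)$ seen, and let $q(u)$ be a state giving it. We claim that

$$R_s(u)\le\alpha\max\{\nu(u),\,R_s^*+\varepsilon'\}.\tag{16}$$

Let $\rho$ be the smallest level that is at least the maximum in (16). It exists and is at most $1+\eta$ times that maximum. At this level no value of $y$ above $1$ was seen. If $u^*$ minimizes $R_s$, the function

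$$f^*(q)=\frac{r(u,q)-r(u^*,q)}{\rho}$$

is affine, and $y-f^*=\hat r(u^*,\cdot)/\rho$ takes values in $[0,1]$. So (12) holds. Lemma 2 and (15) give $R_s(u)\le\alpha(1-\eta)\rho$, which proves (16).

The external process applies Lemma 3 with $F=R_s$ and $F_j=\bar r(\cdot,q(u^j))$. A subgradient of $F_j$ costs one call. By (15), some center in $U$ has $\nu(u^j)\le R_s^*+2\varepsilon'$. Return the center in $U$ with the smallest $\nu$. By (16), it satisfies (3).

The external process and each internal process take $O(n^2\ln(M/\varepsilon'))$ steps, and there are $O(\eta^{-1}\ln(M/\varepsilon'))$ levels. Together with Lemma 2, this gives the stated number of calls.

Theorem 1 is proved.

**Remark.** The list in Lemma 2 can be exponentially long. If uniformly distributed states are available, it can be avoided by a homothety argument, as in [9]. Put $\alpha'=\alpha(1-\eta)>2$, and suppose that (12) holds and $\sup y>\alpha'$. Since $f^*+1\ge0$ on $Q$, we have $y\ge f^*>1$ on the set $q^*+(1-2/\alpha')(Q-q^*)$. A random state therefore gives a value above $1$ with probability at least $(1-2/\alpha')^d$. For large $\alpha$ the resulting exponent is about $2d/\alpha$, eight times that of Theorem 1.

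The next theorem shows that the ratio in Theorem 1 cannot be improved by more than $1/2$, apart from the polynomial factor in the number of calls.

**Theorem 2.** Let $2\le\alpha\le d$, $n=d+1$, $M=18d$ and $\varepsilon=1/d$. Suppose that a randomized method makes at most $N$ calls and, for every problem (1), (2), returns $u\in U$ satisfying (3) with probability at least $2/3$. Then

$$N\ge\frac1{24}\,T\Big(\alpha+\frac12\Big)=\frac1{24}\left(\frac{2\alpha-2}{2\alpha-3}\right)^{d/2}.$$

This holds even for a known loss that is linear in $u$. It also holds if a single call may solve an internal problem exactly, maximize a linear function over $U$ or $Q$, or project a point onto $U$ or $Q$.

**Demonstration.**

Let $1<L\le d$ and $H=(L^2+1)/(L^2-1)$. For a convex body $C$ with $L^{-1}B\subseteq C\subseteq LB$, let $\mathcal P(C)$ be the problem

$$Q=C,\qquad U=\{(s,x):\ 1\le s\le H+1,\ x\in\min(s,H)\,C\},\qquad r\big((s,x),q\big)=s-\langle q,x\rangle.$$

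The set $U$ is convex and contains $[1,2]\times L^{-1}B$. When states are measured in the coordinate $Lq$, conditions (2) hold for every $M\ge3HL^2$. If $h_C$ is the support function of $C$, then

$$r^*(q)=\min\{1-h_C(q),\ H(1-h_C(q))\}.\tag{17}$$

For a unit vector $\theta$, put

$$C_\theta=\operatorname{conv}\big(\{x\in B:\ \langle\theta,x\rangle\ge-1/L\}\cup\{L\theta\}\big).$$

Adding a hidden point to a ball is a standard device in oracle lower bounds, see [8, 10]. Here the opposite cap is also removed, which keeps the minimax regret small.

**Lemma 4.**

(a) In $\mathcal P(C_\theta)$ one has $R_s^*\le2$, and every $(s,x)\in U$ satisfies

$$R_s(s,x)\ge s-L\langle\theta,x\rangle+L^2+1.\tag{18}$$

(b) The oracles, including those named in Theorem 2, can be chosen with the following property. For any deterministic method making at most $N$ calls and a uniformly random $\theta$, the runs on $\mathcal P(B)$ and $\mathcal P(C_\theta)$ differ with probability at most $N\pi_L$, where $\pi_L=(1-L^{-2})^{(d-1)/2}$.

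**Proof of Lemma 4.**

(a) By (17), $r^*(L\theta)=H(1-L^2)=-(L^2+1)$. This gives (18).

Consider the decision $(1,L\theta)$. Its regret is convex in $q$, so it suffices to bound it at the points generating $C_\theta$. At $q=L\theta$ the regret equals $2$. At any other generating point, put $\tau=L\langle\theta,q\rangle\in[-1,L]$. The loss there is $1-\tau$, and $h_{C_\theta}(q)\le\max(1,\tau)$.

If $\tau\le1$, then $r^*(q)\ge0$ and the regret is at most $1-\tau\le2$. If $\tau>1$, the regret is at most $(H-1)(\tau-1)\le(H-1)(L^2-1)=2$.

(b) Call $v\in\mathbb R^d$ *blind* if $|\langle\theta,v\rangle|\le\|v\|/L$. Call $(s,v)$ blind if $v$ is. For a blind $v\ne0$ we have $v/\|v\|\in C_\theta$ and $h_{C_\theta}(v)=\|v\|$. This has two consequences, both for the two sets $Q$ and for the two sets $U$:

1. A blind point belongs to both sets or to neither.
2. A linear function with a blind coefficient vector has the same maximum on both sets, attained at a common point that does not depend on $\theta$.

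By rotational symmetry, the projection of a blind point in $\mathcal P(B)$ is blind, and so is the residual. By the two facts above, the same point is the projection in $\mathcal P(C_\theta)$. Let the separation oracles return this residual as the normal, and let linear optimization return the common maximizer. An internal problem is a linear optimization over $U$ whose coefficient vector is blind when $q$ is. The formula for $r$ does not depend on $\theta$. Thus all blind calls receive the same answers in both problems.

The run on $\mathcal P(B)$ does not depend on $\theta$, so it remains to bound the probability that a fixed unit vector $v$ is not blind. The variable $\langle\theta,v\rangle^2$ has the distribution $\mathrm{Beta}(\frac12,\frac{d-1}2)$. This is stochastically dominated by $\mathrm{Beta}(1,\frac{d-1}2)$, which exceeds $L^{-2}$ with probability $\pi_L$. A union bound over the calls completes the argument.

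Lemma 4 is proved.

**Proof of Theorem 2.**

Take $L^2=2\alpha-2+2/d$. Then $2\le L^2\le2d$ and $H\le3$, so $M=18d$ is admissible.

Fix the random choices of the method, and let $(s,x)$ be its output on $\mathcal P(B)$. With probability at least $\frac12-N\pi_L$ over $\theta$, the method gives the same output on $\mathcal P(C_\theta)$ and $\langle\theta,x\rangle\le0$. In this event the output is either infeasible or satisfies

$$R_s(s,x)\ge L^2+2=2\alpha+2/d>\alpha R_s^*+\varepsilon.$$

Averaging over the random choices gives $\frac12-N\pi_L\le\frac13$. Hence

$$N\ge\frac16\Big(\frac{L^2}{L^2-1}\Big)^{\frac{d-1}2}\ge\frac16\Big(1+\frac2d\Big)^{-\frac d2}\Big(\frac{2\alpha-2}{2\alpha-3}\Big)^{\frac{d-1}2}\ge\frac{T(\alpha+\frac12)}{6e\sqrt2},$$

and $6e\sqrt2<24$.

Theorem 2 is proved.

**Corollary.** For $2\le N\le2^{d/2}$, put

$$\alpha_N=1+\frac1{2(1-N^{-2/d})}=\frac d{4\ln N}+\frac54+O\Big(\frac{\ln N}d\Big).$$

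With the parameters of Theorem 2, no randomized method making fewer than $N/24$ calls guarantees (3) with the ratio $\alpha_N$. For every problem (1), (2), a deterministic method guarantees (3) with the ratio $\alpha_N+\frac12$ in $N\cdot\mathrm{poly}(n,d,\ln(M/\varepsilon))$ calls.

Indeed, $2\le\alpha_N\le d$ and $T(\alpha_N+\frac12)=N$. In particular, the best ratio attainable with polynomially many calls has order $d/\ln d$.

The gap of $1/2$ disappears when a proposed decision is to be checked. In the *testing problem*, a decision $u\in U$ and a number $\rho>0$ with $R_s^*\le\rho$ are given. The method must accept if $R_s(u)\le\rho$ and reject if $R_s(u)\ge\alpha\rho$.

**Theorem 3.** Let $2<\alpha\le d$. Under conditions (2), the testing problem can be solved deterministically in

$$\mathrm{poly}\Big(n,d,\frac1{\alpha-2},\ln\Big(M+\frac1\rho\Big)\Big)\left(\frac{2\alpha-3}{2\alpha-4}\right)^{d/2}$$

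calls. Every randomized method that is correct with probability at least $2/3$ needs, in the worst case, at least

$$\frac13\left(\frac{2\alpha-3}{2\alpha-4}\right)^{(d-1)/2}$$

calls. The lower bound holds for $n=d+1$, $\rho=2$ and $M=6d(\alpha-1)/(\alpha-2)$, even with the stronger calls of Theorem 2.

**Demonstration.**

For the upper bound, solve the internal problems with $\varepsilon'=\min(1,\eta\rho)$ and run Lemma 2 with $y=\hat r(u,\cdot)/((1+\eta)\rho)$. Condition (12) holds as in the proof of Theorem 1. Accept exactly when no value above $1$ is seen. If $R_s(u)\le\rho$, then $y\le1$ by (15), and the method accepts. If the method accepts, then $R_s(u)\le\alpha(1-\eta^2)\rho<\alpha\rho$.

For the lower bound, take $L^2=2\alpha-3$ and $u=(2,0)$. Then $H=(\alpha-1)/(\alpha-2)$, so the stated $M$ is admissible. In $\mathcal P(B)$, formula (17) gives $r^*(q)=1-\|q\|$, so $R_s^*\le R_s(u)=2$. In $\mathcal P(C_\theta)$, Lemma 4 gives $R_s^*\le2$ and $R_s(u)\ge L^2+3=2\alpha$.

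The probabilities of acceptance on the two problems must therefore differ by at least $1/3$ for every $\theta$. By Lemma 4(b), $N\pi_L\ge1/3$, where $N$ is the largest number of calls made.

Theorem 3 is proved.

**Conclusions.** For losses that are convex in the decision and affine in the state, with both sets given by oracles, the best approximation ratio for Savage's criterion is determined to within $1/2$, up to a polynomial factor in the number of calls. The leading term $d/(4\ln N)$ is attained by a deterministic method that selects its internal problems adaptively. Randomization, exact internal solutions and projections do not improve this term. For testing a given decision, the two bounds agree up to a polynomial factor.

The gap of $1/2$ in the minimization problem remains open. It is also not shown that the constant $1/4$ can be attained with a comparable amount of arithmetic. The lower bounds concern oracle access and do not restrict methods that use an explicit description of the sets.

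**References**

1. Savage L.J. The theory of statistical decision. *J. Amer. Statist. Assoc.* 1951. **46**. P. 55–67.
2. Godonoaga A.F., Blanutsa S.A., Chumakov B.M. Methods for minimizing the Savage function with various constraints. *Cybernetics and Computer Technologies.* 2024. No. 1. https://doi.org/10.34229/2707-451X.24.1.2
3. Kasperski A., Zieliński P. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inform. Process. Lett.* 2006. **97**. P. 177–180.
4. Conde E. A 2-approximation for minmax regret problems via a mid-point scenario optimal solution. *Oper. Res. Lett.* 2010. **38**. P. 326–327.
5. Conde E. On a constant factor approximation for minmax regret problems using a symmetry point scenario. *European J. Oper. Res.* 2012. **219**. P. 452–457.
6. Averbakh I., Lebedev V. On the complexity of minmax regret linear programming. *European J. Oper. Res.* 2005. **160**. P. 227–231.
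7. Kasperski A., Zieliński P. Inapproximability of minmax regret optimization problems with interval costs. 2026. arXiv:2612.24935.
8. Eisenbrand F., Rothvoss T., Russo M., Skorupinski R. Optimal zonotope containment via adaptive Gaussian sampling. 2026. arXiv:2605.04183.
9. Naszódi M. Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete Comput. Geom.* 2019. **61**. P. 686–693.
10. Brieden A., Gritzmann P., Kannan R., Klee V., Lovász L., Simonovits M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika.* 2001. **48**. P. 63–105.
11. Grötschel M., Lovász L., Schrijver A. Geometric algorithms and combinatorial optimization. Berlin: Springer, 1988.
12. Basu A., Oertel T. Centerpoints: a link between optimization and convex geometry. 2015. arXiv:1511.08609.
13. Barak B., Kothari P.K., Steurer D. Quantum entanglement, sum of squares, and the log rank conjecture. *Proc. 49th ACM STOC.* 2017. P. 975–988.
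14. Eldan R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields.* 2020. **176**. P. 737–755.
15. Bobkov S.G. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* 1997. **25**. P. 206–214.
16. Bakry D., Ledoux M. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 1996. **123**. P. 259–281.
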